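# Electrostatic Distillation Converges from a Single Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) distills a PFGM++ model with auxiliary dimension $D$ into a fast generator. In experiments it converges faster at finite $D$ than in the diffusion limit. It also improves as its regularization weight $\alpha$ rises to $1$, although at $\alpha=1$ its objective vanishes for every generator once the student denoiser is exact. We give a convergence theory that addresses both effects. Under natural-gradient training of an unrestricted generator, IPFM converges for all bounded data distributions if and only if $0\le\alpha\le1$. The guarantee tolerates $L^2$ errors in both denoisers and needs only one noise level $\sigma$. For data of radius $R$, the training time is $\tilde O((R/\sigma)^D)$, whereas diffusion distillation can require time exponential in $R^2/\sigma^2$. Given a single-level teacher with error $\varepsilon$ and $D\ge2$, IPFM attains Wasserstein error $\varepsilon^{2/(D+2)}$, which is optimal among all procedures up to logarithms. Any fixed number of Gaussian levels permits only an inverse polylogarithmic error. Finally, for a coordinatewise $D=1$ field we prove an exact identity between field mismatch and Le Cam divergence. It removes the factor $(R/\sigma)^D$ and gives error $O(\varepsilon)$ in every dimension.

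## 1 Introduction

Electrostatic generative models treat data as charges and sample by following field lines (Xu et al., 2022). PFGM++ (Xu et al., 2023) adds $D$ auxiliary dimensions and becomes a diffusion model as $D\to\infty$. Its noise is Student's $t$ with $D$ degrees of freedom, as in Pandey et al. (2024).

Shlenskii and Korotin (2025) distill these models by seeking a generator whose normalized field equals the teacher's. Their method, IPFM, extends Score Identity Distillation (SiD; Zhou et al., 2024). They prove that exact agreement of the fields on an interval of noise levels identifies the data. They also observe that finite $D$ trains faster, that larger $\alpha$ helps, and that $\alpha=1.2$ can diverge. Their theorem does not cover the training dynamics, the regularizer or an inexact teacher, and it does not distinguish between values of $D$.

For Gaussian noise, denoising mismatch integrated over all levels equals a KL divergence (Verdú, 2010). A single small level is nearly blind to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Lee and Chun (2026) study identifiability and stability from one field for Gaussian and Matérn kernels, a class that excludes the PFGM++ kernel. A PFGM++ denoiser is also a Gaussian denoiser that is not told its noise variance, and Kadkhodaie et al. (2026) analyze such denoisers under low intrinsic dimension. Tyurin (2026) proves global convergence for the reverse Fisher divergence in Gaussian mixture models. We assume only that the data are bounded.

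**The contributions** are the following.

- **Stability.** We prove a dimension-free inequality by which the field at one level controls the distribution, for every $D\ge1$ (Theorem 3.2). For causal $D=1$ fields we prove an exact identity, which gives a universal constant (Theorem 3.6).
- **Convergence.** We show that $\alpha$ interpolates between generator-weighted and data-weighted field matching (Proposition 3.3). This yields global convergence with inexact denoisers (Theorem 3.4).
- **Sharpness.** The range of $\alpha$ is exact, the separation from diffusion is exponential, and the exponent $2/(D+2)$ is optimal (§4).

| Teacher | Worst-case training time | Best $W_1$ error at teacher error $\varepsilon$ |
|---|---|---|
| Diffusion, $k$ levels, all $\le\sigma$ | $\gtrsim(\sigma/R)^2e^{R^2/2\sigma^2}$ | $\ge(C\log\frac1\varepsilon)^{-k-1}$ |
| PFGM++, $2\le D<\infty$, one level | between $(R/\sigma)^{D-2}$ and $\tilde O((R/\sigma)^D)$ | $\tilde\Theta(\varepsilon^{2/(D+2)})$ |
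| Causal, $D=1$, one level | $O(1)$ | $O(\varepsilon)$ |

*Table 1.* Times are to constant total variation between the noised laws, with $\sigma\le R/2$ and bounded initial KL divergence. In the last column $R=1$ and the levels are chosen optimally. Tildes hide logarithms.

## 2 Background

We fix notation for PFGM++ in §2.1 and for IPFM in §2.2. Data and generator distributions are arbitrary probability measures on the ball $\mathcal B=\{|y|\le R\}\subset\mathbb R^N$.

### 2.1 Poisson Flow Generative Models

For real $D\ge1$ and $r=\sigma\sqrt D$, the perturbation kernel is
$$k_\sigma(z)=c_{N,D}\,r^D(|z|^2+r^2)^{-(N+D)/2}.$$
It is the density of $rZ/\sqrt G$, where $Z\sim\mathcal N(0,I)$ and $G\sim\chi^2_D$ are independent. For $D=\infty$ it is the density of $\sigma Z$.

Let $X$ be $Y\sim p$ plus this noise. Write $p_\sigma=p*k_\sigma$ for its density and $m_p(x,\sigma)=\mathbb E[Y\mid X=x]$ for the denoiser. The normalized electrostatic field of $p$ is $(x-m_p)/\sigma$.

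Our bounds involve the Student tail probability
$$\tau_\sigma=\mathbb P(|t_D|>R/\sigma).$$
For fixed finite $D$ and $\sigma\le R$, it is of order $(\sigma/R)^D$. For $D=\infty$ it is at most $e^{-R^2/2\sigma^2}$.

### 2.2 Inverse Poisson Flow Matching

Let $\lambda$ be a probability measure on a compact interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ of noise levels. It may be a point mass. Put
$$\langle f,g\rangle_p=\iint\sigma^{-2}f\cdot g\;p_\sigma\,dx\,\lambda(d\sigma),\qquad \|f\|_p^2=\langle f,f\rangle_p .$$
IPFM uses a teacher $\hat y(x,\sigma)$ that approximates $m_p$, and a student denoiser $\psi(x,\sigma)$ trained to approximate $m_q$ for the current generator law $q$. Both are measurable and take values in $\mathcal B$, which can be enforced by projection.

With $\psi$ frozen, the generator step of Shlenskii and Korotin (2025, Algorithm 1) decreases $\int c_\psi\,dq$, where
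$$c_\psi(y)=\iint\frac{|\hat y-y|^2-|\psi-y|^2-(2\alpha-1)|\hat y-\psi|^2}{\sigma^2}\,k_\sigma(x-y)\,dx\,\lambda(d\sigma).$$
The unregularized method is $\alpha=\frac12$, and SiD is $D=\infty$. With exact denoisers, $\int c_\psi\,dq=2(1-\alpha)\|m_q-m_p\|_q^2$. At the recommended value $\alpha=1$, the value of the objective therefore says nothing about $q$.

## 3 Method

We first show that one level determines the distribution stably (§3.1). We then identify what the regularizer does (§3.2) and deduce convergence (§3.3). Causal fields are treated in §3.4. Proofs are in Appendix A.

### 3.1 The Inverse Problem at One Noise Level

**Definition 3.1** (Overlap mismatch). Set
$$\mathcal E_\sigma(p,q)=\frac1{\sigma^2}\int\frac{p_\sigma q_\sigma}{p_\sigma+q_\sigma}\,|m_p-m_q|^2dx .$$

The weight is at most $\min(p_\sigma,q_\sigma)$. This matters because the teacher is accurate only under $p_\sigma$, and the student only under $q_\sigma$.

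We compare densities by the Le Cam divergence $\mathrm{LC}(f,g)=\frac12\int(f-g)^2/(f+g)$. It satisfies $\mathrm{TV}^2\le\mathrm{LC}\le1$.

**Theorem 3.2** (Single-level stability). *For all $N\ge1$, $D\in[1,\infty]$, $\sigma>0$ and integers $n\ge1$,*
$$\tau_\sigma\,\mathrm{LC}(p_\sigma,q_\sigma)\le400\,\big(n^2\,\mathcal E_\sigma(p,q)+2^{-n}\big).$$
*In particular, $\tau_\sigma\mathrm{TV}(p_\sigma,q_\sigma)^2\le C\,\mathcal E_\sigma\log^2(e+1/\mathcal E_\sigma)$ for an absolute constant $C$, and $\mathcal E_\sigma=0$ forces $p=q$.*

For Gaussian noise the field is a score, and a bound of this kind follows from a Poincaré inequality (Bardet et al., 2018). At finite $D$ that link is missing. Our proof instead uses the elliptic equation satisfied above the level $r$, together with analyticity in $r$.

### 3.2 The Role of the Regularizer

**Proposition 3.3** (Two-sided matching). *For all $\alpha\in\mathbb R$ and all $p,q,\hat y,\psi$, with $d=\psi-\hat y$,*
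$$\int c_\psi\,d(q-p)=2(1-\alpha)\|d\|_q^2+2\alpha\|d\|_p^2+2\langle d,m_q-\psi\rangle_q-2\langle d,m_p-\hat y\rangle_p.\tag{1}$$

Thus $\alpha$ shifts weight from the mismatch on generated samples to the mismatch on real data. This happens although the algorithm never sees real data.

### 3.3 Global Convergence

We train an unrestricted generator by natural-gradient (Fisher–Rao) descent, also known as exponential weights:
$$q_t(dy)\propto\exp\Big(-\int_0^tc_{\psi_u}(y)\,du\Big)\,q_0(dy).\tag{2}$$
When $\psi_t=m_{q_t}$, this is an ODE for the exponent in $C(\mathcal B)$ with a bounded Lipschitz right-hand side. It therefore has a unique global solution. If also $\hat y=m_p$ and $\mathrm{KL}(p\|q_0)<\infty$, then (1) gives
$$\frac d{dt}\mathrm{KL}(p\|q_t)=-2(1-\alpha)\|m_{q_t}-m_p\|_{q_t}^2-2\alpha\|m_{q_t}-m_p\|_p^2.\tag{3}$$
The last term registers data modes that the generator misses. Moving from $\alpha=\frac12$ to $\alpha=1$ doubles it.

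**Theorem 3.4** (Convergence of IPFM). *Let $\alpha\in[0,1]$ and $D\in[1,\infty]$. Suppose $\|\hat y-m_p\|_p\le\varepsilon$ and $\|\psi_t-m_{q_t}\|_{q_t}\le\beta$ for $t\le T$. Let $H=\mathrm{KL}(p\|q_0)$ and, with $0/0=0$,*
$$\eta=\frac HT+\frac{\varepsilon^2}\alpha+\min\Big\{\frac{\beta^2}{1-\alpha},\frac{4R\beta}{\sigma_{\min}}\Big\}.$$
*Then, for an absolute constant $C$,*
$$\frac1T\int_0^T\!\!\int\tau_\sigma\,\mathrm{TV}(q_{t,\sigma},p_\sigma)^2\,\lambda(d\sigma)\,dt\le C\,\eta\log^2(e+1/\eta).$$
*If $q_0$ is uniform on $\mathcal B$, the same holds for every $p$, singular or not, with*
$$H=40+N\log\big((1+T)(1+R/\sigma_{\min})^3\big).$$
*If both denoisers are exact at all times and $\mathrm{KL}(p\|q_0)<\infty$, then $q_t\to p$ weakly.*

The proof of the bound uses (2) only through $\int_0^T\!\int c_{\psi_t}\,d(q_t-p)\,dt\le H$. It applies to any generator class and optimizer with such a regret bound.

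There is also a consequence for ordinary backpropagation. There, an unrestricted generator is stationary when $\nabla c_\psi=0$ holds $q$-almost everywhere.

**Corollary 3.5** (Stationary generators). *Let $\alpha\in[0,1]$ and let both denoisers be exact. If $q$ is stationary and is not singular with respect to Lebesgue measure, then $q=p$.*

### 3.4 Causal Poisson Flows

The factor $\tau_\sigma$ disappears if the original $D=1$ field is applied one coordinate at a time. In this subsection, each coordinate receives independent Cauchy noise of scale $\sigma$. The $j$th output of each denoiser may depend only on $x_{\le j}$. The generator remains unrestricted.

Let $p^j$ be the density of $X_{\le j}$, and let $m_p^j=\mathbb E[Y_j\mid X_{\le j}]$. Define
$$\mathcal E^{\to}_\sigma(p,q)=\frac1{\sigma^2}\sum_{j=1}^N\int\frac{p^jq^j}{p^j+q^j}\,(m_p^j-m_q^j)^2dx_{\le j}.$$

**Theorem 3.6** (Exact identity). *With $\rho=(p+q)/2$, for all $N$, $R$ and $\sigma$,*
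$$\mathrm{LC}(p_\sigma,q_\sigma)=\sum_{j=1}^N\int\frac{2(p^jq^j)^2}{(p^j+q^j)^3}\,\frac{(m_p^j-m_q^j)^2}{\sigma^2+(x_j-m_\rho^j)^2}\,dx_{\le j}\;\le\;\frac12\,\mathcal E_\sigma^\to(p,q).$$
*Under the hypotheses of Theorem 3.4, with either choice of $H$, causal IPFM satisfies*
$$\frac1T\int_0^T\!\!\int\mathrm{TV}(q_{t,\sigma},p_\sigma)^2\,\lambda(d\sigma)\,dt\le3\eta .$$

An arbitrarily small level thus detects the weights of arbitrarily distant modes, with no loss in the constant.

To return to the clean laws, project the noised samples onto $\mathcal B$. For any additive noise this gives
$$W_1(p,q)\le2R\,\mathrm{TV}(p_\sigma,q_\sigma)+2\,\mathbb E\min(2R,|X-Y|).\tag{4}$$
Take $\alpha\in[\frac12,1]$, $\beta=0$, uniform $q_0$, and $\sigma/R$ polynomially small in $\varepsilon/N$. The time-averaged causal generator then has $W_1$ error $O(R\varepsilon)$ at time $\tilde O(N/\varepsilon^2)$.

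## 4 Sharpness Results

We ask whether the range of $\alpha$ can be enlarged, and whether the dependence on $D$ is real. Both denoisers are exact in the next two propositions.

**Range of the Regularization Weight.**

**Proposition 4.1.** *For every $D\in[1,\infty]$ and $\alpha\notin[0,1]$, there are a level $\sigma$ and laws $p,q_0$ with $\mathrm{KL}(p\|q_0)<\infty$ for which (2) does not converge to $p$.*

**Impact of the Auxiliary Dimension on Training Time.**

**Proposition 4.2.** *Let $\alpha\in[0,1]$. Let $p$ and $q_0$ give the points $\pm Re_1$ the weights $(\frac12,\frac12)$ and $(\frac14,\frac34)$. Then $\mathrm{TV}(q_{t,\sigma},p_\sigma)\ge(1-\tau_\sigma)/6$ for every $\sigma$, as long as*
$$t\le\Big(100\int\tau_\sigma\,(R/\sigma)^2\,\lambda(d\sigma)\Big)^{-1}.$$

At one level, this matches Theorem 3.4 up to $(R/\sigma)^2$ and logarithms. For diffusion with $\sigma_{\max}\le R/2$, the time is exponential in $R^2/\sigma_{\max}^2$, whatever the weighting.

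**Comparison with All Other Distillation Methods.** Let $R=1$. A *procedure* fixes its noise levels and then maps each teacher to a distribution, with no limit on computation. Its *risk* is its largest $W_1$ error over all $p$ and all teachers whose error at each chosen level is at most $\varepsilon$.

**Theorem 4.3** (Optimal accuracy). *The following hold for all sufficiently small $\varepsilon$.*

*(a) Let $2\le D<\infty$. The least risk $\omega$ of a single-level procedure satisfies*
$$\varepsilon^{2/(D+2)}\log^{-C}(1/\varepsilon)\le\omega\le C\,\varepsilon^{2/(D+2)}\log(1/\varepsilon),\qquad C=C(N,D).$$
*IPFM attains the upper bound for every $\alpha\in[\frac12,1]$.*

*(b) Let $D=\infty$. Every procedure using $k$ levels has risk at least $(C\log(1/\varepsilon))^{-k-1}$, for an absolute constant $C$.*

Matching one PFGM++ level therefore takes $\Omega_D\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ Gaussian levels. The lower bounds hold already for $N=1$, where every denoiser is causal. Among integer values of $D$, the universal constant in Theorem 3.6 is thus special to $D=1$.

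## 5 Discussion and Limitations

**Potential Impact.** For polynomial accuracy, diffusion distillation needs a growing number of noise levels, while electrostatic distillation needs one. Identity (1) also explains why a regularizer that cancels the objective still drives the generator to the data. It holds for any noise law, so it covers SiD.

**Limitations.** The rates concern natural-gradient or other low-regret training. For ordinary gradient descent we prove only Corollary 3.5. The threshold $\alpha=1$ is a worst-case statement and does not rule out success at $\alpha=1.2$ on particular data. Teacher accuracy is assumed, and its cost may depend on $D$ and $\sigma$. The exponential time separation needs $\sigma_{\max}\ll R$, so we do not predict a large gap for wide noise schedules. We do not determine the optimal exponent for isotropic noise with $1\le D<2$.

## A Proofs

### A.1 A Property of Student Noise

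**Lemma A.1.** *Let $1\le D<\infty$, $V=Z/\sqrt G$ and $c\in(0,1)$. There is a vector $\xi$, independent of $V$, such that $cV+\xi$ has the law of $V$ and, for all bounded $f,g$,*
$$\mathbb E\big(f(V)-g(cV+\xi)\big)^2\ge(1-c)\operatorname{Var}f(V).$$

*Proof.* Put $a=D/2$. The characteristic function of $V$ at a frequency of norm $z$ is $e^{-\Psi(z)}=2^{1-a}z^aK_a(z)/\Gamma(a)$, so $\Psi'=K_{a-1}/K_a$. We use two classical facts about Bessel functions. First (Grosswald, 1976),
$$\frac{K_{a-1}(z)}{K_a(z)}=\int_0^\infty\frac{2z}{z^2+u^2}\,w(u)\,du,\qquad w(u)=\frac2{\pi^2u\,(J_a(u)^2+Y_a(u)^2)}.$$
Second, $w$ is nondecreasing for $a\ge\frac12$ (Watson, 1944, §13.74).

Hence $\Psi(z)=\int\log(1+z^2/u^2)\,w(u)\,du$, and
$$c\Psi(z)-\Psi(cz)=c\int_0^\infty\log(1+z^2/u^2)\,[w(u)-w(cu)]\,du .$$
Both are Bernstein functions of $z^2$, so both are exponents of subordinated Brownian motions. Let $\Xi$ be the Lévy process with exponent $\Psi$. We can realize $\Xi_c=cV+\zeta$, with $V$, $\zeta$ and $\Xi_1-\Xi_c$ independent. Set $\xi=\zeta+\Xi_1-\Xi_c$.

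For partial sums $S_j$ of i.i.d. vectors, $\operatorname{Var}\mathbb E[g(S_n)\mid S_j]\le\frac jn\operatorname{Var}g(S_n)$ (Dembo et al., 2001). Indeed, the order-$l$ part of the Hoeffding decomposition keeps a fraction $\binom jl/\binom nl\le j/n$ of its variance. Taking rationals $j/n\downarrow c$ gives
$$\operatorname{Var}\mathbb E[g(\Xi_1)\mid V]\le\operatorname{Var}\mathbb E[g(\Xi_1)\mid\Xi_c]\le c\operatorname{Var}g(\Xi_1).$$
So $f(V)$ and $g(\Xi_1)$ have correlation at most $\sqrt c$. The claim follows from $x^2+y^2-2\sqrt c\,xy\ge(1-c)x^2$. ∎

### A.2 Proof of Theorem 3.2

It suffices to treat finite $D$. As $D\to\infty$ with $\sigma$ fixed, the kernels converge locally uniformly and in $L^1$, and the denoisers are bounded. Every term of the inequality therefore converges.

Rescale so that $r=1$. In this proof, a subscript $s$ denotes smoothing with the kernel at $r=s$. Put
$$\rho_s=\frac{p_s+q_s}2,\quad\delta_s=\frac{q_s-p_s}2,\quad h_s=\frac{\delta_s}{\rho_s},\quad F(s)=\int\rho_sh_s^2=\mathrm{LC}(p_s,q_s).$$
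Write $h=h_1$, $U=-F'(1)$, $I=2\int\rho_1|\nabla h|^2$ and $\mathcal E=\mathcal E_\sigma(p,q)$.

Let $S$ be a fair sign. Draw $Y$ from $q$ if $S=1$ and from $p$ otherwise, and let $X_s$ be $Y$ plus noise at level $s$. Then $h_s(X_s)=\mathbb E[S\mid X_s]$.

Locally uniformly in $s$, we have $\rho_s\asymp(1+|x|)^{-N-D}$. Each $x$-derivative of $\rho_s$ or $\delta_s$ gains a factor $(1+|x|)^{-1}$, and $s$-derivatives preserve the decay. This justifies all differentiations and integrations by parts below.

Steps 1–3 bound $U$ by $\mathcal E$. Step 4 bounds $F(1)$ by $U$.

**Step 1: $U^2\le\mathcal E I/D$.**

By scaling of the kernel, $\partial_sp_s=-\operatorname{div}\big(p_s(x-m_p)/s\big)$, and likewise for $q$. At $s=1$,
$$F'(1)=\int(2h\,\partial_s\delta-h^2\partial_s\rho)=2\int\frac{p_1q_1}{p_1+q_1}\,\nabla h\cdot(m_p-m_q).$$
Apply Cauchy–Schwarz, using $\sigma^{-2}=D$ and $p_1q_1/(p_1+q_1)\le\rho_1/2$.

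**Step 2: $U$ controls nearby higher levels.**

Direct differentiation shows that the kernel is annihilated by $\mathcal L=\Delta_x+\partial_s^2+\frac{1-D}s\partial_s$. Hence $\mathcal L\rho=\mathcal L\delta=0$ and $\mathcal L(\delta^2/\rho)=2\rho|\nabla_{x,s}h_s|^2$. Integrating in $x$ gives a second-order de Bruijn identity (compare Valero Toranzo et al., 2016):
$$(s^{1-D}F')'=2s^{1-D}\int\rho_s\big(|\nabla h_s|^2+(\partial_sh_s)^2\big)\ge0 .$$
Since $F$ is bounded, this forces $F'\le0$. For $s\ge1$ it follows that
$$-F'(s)\le s^{D-1}U,\qquad\int_1^su^{1-D}\!\int\rho_u(\partial_uh_u)^2\,dx\,du\le U/2 .$$
The kernel formula gives $\rho_s\le(s/u)^D\rho_u$ for $u\le s$. By Cauchy–Schwarz in $u$,
$$\int\rho_s(h_s-h)^2\le(s-1)s^DU/2 .$$
Now consider the risk of the fixed predictor $h$ at level $s$:
$$M(s)=\mathbb E(S-h(X_s))^2=1-F(s)+\int\rho_s(h_s-h)^2 .$$
Then $M'(1)=U$ and $0\le M(s)-M(1)\le\frac32(s-1)s^DU$ for $s\ge1$.

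Put $z=s^2-1$ and write $M(s)-M(1)=z\phi(z)$. For $0\le z\le1/(4D)$ we have $s-1\le z/2$ and $s^D\le e^{1/8}$. Therefore
$$0\le\phi(z)\le U\quad\text{on }[0,1/(4D)].\tag{5}$$

**Step 3: $U\le129n^2\mathcal E+13\cdot2^{-n}$.**

We have $M(s)=\int(\rho_s-2h\delta_s+h^2\rho_s)$. Using $\mathcal L\rho=\mathcal L\delta=0$ and integrating by parts,
$$M''(1)+(1-D)M'(1)=\int(2h\,\Delta\delta_1-h^2\Delta\rho_1)=-I .$$
Also $M'(1)=2\phi(0)$ and $M''(1)=2\phi(0)+8\phi'(0)$. Hence
$$I=(D-2)U-8\phi'(0).\tag{6}$$

Let $f(g)=\mathbb E(S-h(Y+Z/\sqrt g))^2\in[0,4]$. A change of measure in $G$ gives
$$M(s)=\mathbb Ef(G/s^2)=\mathbb E\big[f(G)(1+z)^{D/2}e^{-zG/2}\big].$$
This is holomorphic for $\operatorname{Re}z>-1$, with modulus at most $4\big(|1+z|/(1+\operatorname{Re}z)\big)^{D/2}$. On the disc $|z|\le1/(2\sqrt D)$, that bound is at most $4e^{1/4}$. Since $M(1)\le1$, the maximum principle gives $|\phi|\le13\sqrt D$ on the disc.

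Let $P$ be the degree-$n$ Taylor polynomial of $\phi$ at $0$. By Cauchy's estimates, on $[0,1/(4D)]$,
$$|\phi-P|\le13\sqrt D\sum_{j>n}(2\sqrt D)^{-j}\le13\cdot2^{-n}.$$
Markov's polynomial inequality states that $\max|P'|\le(2n^2/\ell)\max|P|$ on an interval of length $\ell$. With (5), it yields
$$|\phi'(0)|\le8Dn^2(U+13\cdot2^{-n}).$$
If $U\ge13\cdot2^{-n}$, then (6) gives $I\le129Dn^2U$, and Step 1 gives $U\le129n^2\mathcal E$. Otherwise the claim is immediate.

**Step 4: $\tau_\sigma F(1)\le3U$.**

Use Lemma A.1 with $c=1/s$ to couple $X_1=Y+V$ and $X_s=X_1+s\xi$. Then $h_s(X_s)=\mathbb E[h(X_1)\mid X_s]$.

Let $\mu(y)$ and $v(y)$ be the mean and variance of $h(y+V)$. Applying the lemma conditionally on $Y$,
$$F(1)-F(s)=\mathbb E\big(h(X_1)-h_s(X_s)\big)^2\ge(1-1/s)\,\mathbb Ev(Y).$$
Letting $s\downarrow1$ gives $\mathbb Ev(Y)\le U$.

We finish with the usual variance decomposition for mixtures, as in Bardet et al. (2018). The kernel $k$ is radial and decreasing, so for $y,y'\in\mathcal B$,
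$$\int\min\{k(x-y),k(x-y')\}\,dx=\mathbb P\Big(|t_D|>\frac{|y-y'|}{2\sigma}\Big)\ge\tau_\sigma .$$
Integrate $(\mu(y)-\mu(y'))^2\le2(h-\mu(y))^2+2(h-\mu(y'))^2$ against this minimum. The result is
$$\tau_\sigma(\mu(y)-\mu(y'))^2\le2v(y)+2v(y').$$
Averaging over two independent copies of $Y$ gives $\operatorname{Var}\mu(Y)\le2U/\tau_\sigma$. Since $\mathbb Eh(X_1)=0$,
$$F(1)=\mathbb Ev(Y)+\operatorname{Var}\mu(Y)\le3U/\tau_\sigma .$$

Steps 3 and 4 prove the main inequality. For the logarithmic form, take $n=\lceil\log_2(2+1/\mathcal E)\rceil$. If $\mathcal E=0$, let $n\to\infty$ to get $p_\sigma=q_\sigma$. The kernel is a Gaussian scale mixture, so its Fourier transform is positive and $p=q$. ∎

### A.3 Proofs of the Convergence Results

*Proof of Proposition 3.3.* The numerator in $c_\psi$ equals
$$2d\cdot(y-\psi)+2(1-\alpha)|d|^2.\tag{7}$$
Integrating against $q$ and conditioning on $X$ replaces $y$ by $m_q$. This gives
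$$\int c_\psi\,dq=2\langle d,m_q-\psi\rangle_q+2(1-\alpha)\|d\|_q^2 .$$
For $p$, use $m_p-\psi=(m_p-\hat y)-d$ to get
$$\int c_\psi\,dp=2\langle d,m_p-\hat y\rangle_p-2\alpha\|d\|_p^2 .$$
Subtract the two. ∎

*Proof of Theorem 3.4.* Write $c_t=c_{\psi_t}$.

**Step 1: The regret is at most $H$.**

Let $\mathcal Z_t$ be the normalizer in (2). Then $\frac d{dt}\log\mathcal Z_t=-\int c_t\,dq_t$. For any law $p'$, Jensen's inequality gives $\log\mathcal Z_T\ge-\int_0^T\!\int c_t\,dp'\,dt-\mathrm{KL}(p'\|q_0)$. We obtain the standard exponential-weights bound (Cesa-Bianchi and Lugosi, 2006):
$$\int_0^T\!\!\int c_t\,d(q_t-p')\,dt\le\mathrm{KL}(p'\|q_0).$$
Taking $p'=p$ handles the first choice of $H$.

For uniform $q_0$, let $p'$ be the law of $(1-\gamma)Y+\gamma Y_0$, with $Y\sim p$ and $Y_0\sim q_0$ independent. Then $dp'/dq_0\le\gamma^{-N}$, so $\mathrm{KL}(p'\|q_0)\le N\log(1/\gamma)$.

Expression (7) is bounded by $16R^2$ and is $4R$-Lipschitz in $y$. Conditioning on $G$ shows that
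$$\|k_\sigma(\cdot-y)-k_\sigma(\cdot-y')\|_{L^1}\le|y-y'|/\sigma.\tag{8}$$
Hence $|\int c_t\,d(p'-p)|\le40\gamma(1+R/\sigma_{\min})^3$. Take $1/\gamma=(1+T)(1+R/\sigma_{\min})^3$.

**Step 2: Regret controls the overlap mismatch.**

Let $\eta_0=\eta-H/T$, and fix $t$. Bound the teacher term in (1) by $\alpha\|d\|_p^2+\varepsilon^2/\alpha$. Bound the student term either by $(1-\alpha)\|d\|_q^2+\beta^2/(1-\alpha)$ or, using $|d|\le2R$, by $4R\beta/\sigma_{\min}$. This gives
$$(1-\alpha)\|d\|_q^2+\alpha\|d\|_p^2\le\int c_t\,d(q_t-p)+\eta_0 .$$
Now $m_q-m_p=(m_q-\psi)+d+(\hat y-m_p)$. The weight in $\mathcal E_\sigma$ is at most each of $q_\sigma$, $(1-\alpha)q_\sigma+\alpha p_\sigma$ and $p_\sigma$. Also $\|m_q-\psi\|_q^2+\|\hat y-m_p\|_p^2\le\eta_0$. Therefore
$$e(t):=\int\mathcal E_\sigma(p,q_t)\,\lambda(d\sigma)\le3\int c_t\,d(q_t-p)+6\eta_0 .$$
By Step 1,
$$\frac1T\int_0^Te(t)\,dt\le6\eta.\tag{9}$$

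**Step 3: Conclusion.**

Integrate Theorem 3.2 in $\sigma$ and $t$, with $n=\lceil\log_2(2+1/\eta)\rceil$, and apply (9). This proves the bound.

In the exact case, (9) gives $\int_0^\infty e(t)\,dt<\infty$. The function $\log(dq_t/dq_0)$ is uniformly Lipschitz in $t$, so $e$ is uniformly continuous and tends to $0$. By Theorem 3.2 and Fatou's lemma, every weak limit point $q$ of $q_t$ has $q_\sigma=p_\sigma$ for some $\sigma$. Hence $q=p$, and compactness of $\mathcal B$ finishes the proof. ∎

*Proof of Corollary 3.5.* The kernels extend holomorphically to a tube around $\mathbb R^N$, with an integrable majorant uniform over $[\sigma_{\min},\sigma_{\max}]$. By (7), $c_\psi$ is therefore real analytic. Its gradient vanishes on a set of positive Lebesgue measure, so it is constant. Then (1) gives $\mathcal E_\sigma(p,q)=0$ for some $\sigma$, and Theorem 3.2 applies. ∎

### A.4 Proof of Theorem 3.6

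The argument is a weighted form of the classical device of squaring a holomorphic function to estimate the Hilbert transform.

Let $\delta=(q-p)/2$, $h^j=\delta^j/\rho^j$ and $h^0=0$. Under $\rho_\sigma$, the sequence $h^j(X_{\le j})$ is a martingale. Hence
$$\mathrm{LC}(p_\sigma,q_\sigma)=\sum_j\int\rho^j(h^j-h^{j-1})^2dx_{\le j}.\tag{10}$$

Fix $j$ and $x_{<j}$, and let $k$ be the Cauchy density of scale $\sigma$. For a signed measure $\mu$ on $\mathcal B$ and $\operatorname{Im}z>0$, put
$$F_\mu(z)=\frac i\pi\int\frac{\prod_{l<j}k(x_l-y_l)}{z-y_j}\,\mu(dy).$$
Let $\nu=\delta-h^{j-1}(x_{<j})\,\rho$.

The function $F_\rho$ has positive real part, and $|F_\rho(z)|\asymp1/|z|$ at infinity. By the definition of $h^{j-1}$, the $1/z$ term of $F_\nu$ vanishes. So $F_\nu^2/F_\rho$ is holomorphic and $O(|z|^{-3})$. By Cauchy's theorem, its integral along the line $z=x_j+i\sigma$ is zero.

On that line,
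$$F_\rho=\rho^j(1+iv),\qquad F_\nu=(h^j-h^{j-1})F_\rho+iW,$$
where
$$v=\frac{x_j-m_\rho^j}\sigma,\qquad W=\frac{p^jq^j}{p^j+q^j}\cdot\frac{m_p^j-m_q^j}\sigma .$$
Consequently
$$\operatorname{Re}\frac{F_\nu^2}{F_\rho}=\rho^j(h^j-h^{j-1})^2-\frac{W^2}{\rho^j(1+v^2)} .$$
The two terms on the right thus have equal integrals in $x_j$. Integrate over $x_{<j}$ and use (10) to obtain the identity. The inequality follows from $2ab/(a+b)^2\le\frac12$.

For causal denoisers, the proof of (1) applies coordinate by coordinate, conditioning on $X_{\le j}$. Bound (8) holds because the product Cauchy kernel has Fisher information $1/(2\sigma^2)$ in every direction. Thus (9) holds with $\mathcal E^\to_\sigma$ in place of $\mathcal E_\sigma$, which gives the bound $3\eta$. ∎

### A.5 Proofs of Propositions 4.1 and 4.2

Let $u_w=w\delta_{Re_1}+(1-w)\delta_{-Re_1}$ and $k_\pm=k_\sigma(\cdot\mp Re_1)$. Then $\int\min(k_+,k_-)=\tau_\sigma$. The denoiser of $u_w$ is $(2\pi_w-1)Re_1$, where $\pi_w=wk_+/(wk_++(1-w)k_-)$. On this family, (2) is an autonomous scalar ODE for $w$.

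*Proof of Proposition 4.1.* Use one level. Let $A$ and $A'$ be the squared norms of $m_{u_{1/2}}-m_{u_0}$ under $u_{1/2}$ and $u_0$, respectively. Jensen's inequality gives $A\ge R^2/\sigma^2$. Since $k_-\pi_{1/2}\le\min(k_+,k_-)$, we have $A'\le4\tau_\sigma R^2/\sigma^2$. So $A'/A\to0$ as $\sigma\to0$.

If $\alpha>1$, take $p=u_0$ and $q_0=u_{1/2}$. The right side of (3) at $t=0$ is $2(\alpha-1)A-2\alpha A'$, which is positive for small $\sigma$.

If $\alpha<0$, take $p=u_{1/2}$ and $q_0=u_w$. As $w\to0$, the right side of (3) tends to $2|\alpha|A-2(1-\alpha)A'$. It is therefore positive for small $\sigma$ and small $w>0$.

In both cases the weight starts by moving away from its target. Solutions of autonomous scalar ODEs are monotone, so it never returns. ∎

*Proof of Proposition 4.2.* By (3), $\mathrm{KL}(p\|q_t)$ does not increase, so $w\in[\frac14,\frac34]$ throughout. In this range $p_\sigma\le2q_{t,\sigma}$, and
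$$q_{t,\sigma}\,|\pi_{1/2}-\pi_w|=|1-2w|\,\frac{k_+k_-}{k_++k_-}\le\tfrac12\min(k_+,k_-).$$
Hence the KL divergence decreases at rate at most $8\int\tau_\sigma(R/\sigma)^2d\lambda$.

For $w$ to reach $\frac13$, it must decrease by $\frac12\log\frac43-\frac12\log\frac98>0.08$. Until then, $\mathrm{TV}(q_{t,\sigma},p_\sigma)=|w-\frac12|(1-\tau_\sigma)\ge(1-\tau_\sigma)/6$. ∎

### A.6 Proof of Theorem 4.3

In part (a), implicit constants depend only on $N$ and $D$.

**Step 1: The upper bound in (a).**

Take $\sigma=\varepsilon^{2/(D+2)}$, uniform $q_0$, an exact student and $T=\varepsilon^{-2}\log(1/\varepsilon)$. Then $\eta\lesssim\varepsilon^2$, $\tau_\sigma\gtrsim\sigma^D$ and $\mathbb E|X-Y|\lesssim\sigma$. By Theorem 3.4, (4) and convexity, the time average of $q_t$ has $W_1$ error
$$\lesssim\sigma^{-D/2}\varepsilon\log(1/\varepsilon)+\sigma\lesssim\varepsilon^{2/(D+2)}\log(1/\varepsilon).$$

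**Step 2: A reduction for the lower bounds.**

We use moment matching, as in Wu and Yang (2020). Take $p=(1-\chi)\rho$ and $q=(1+\chi)\rho$, where $\rho$ is a probability measure, $|\chi|\le\frac12$ and $\int\chi\,d\rho=0$.

Let $\Gamma(x)=\operatorname{Cov}_\rho(\chi(Y),Y\mid X=x)$ and $h=\mathbb E_\rho[\chi(Y)\mid X=x]$. Then $m_q-m_p=2\Gamma/(1-h^2)$ and $q_\sigma=(1+h)\rho_\sigma$. At level $\sigma$, therefore,
$$\|m_p-m_q\|_q^2\le11\,Q,\qquad Q:=\sigma^{-2}\int\rho_\sigma|\Gamma|^2 .$$
If $11Q\le\varepsilon^2$ at every chosen level, then $m_p$ is an admissible teacher for both $p$ and $q$. The risk is then at least $W_1(p,q)/2$.

Throughout, $n=\lceil C_0\log(1/\varepsilon)\rceil$ for a large constant $C_0$, and $y_j=(j-n/2)\,a\,e_1$ for $0\le j\le n$. The *binomial pair* with spacing $a$ is given by
$$\rho=2^{-n}\sum_j\tbinom nj\delta_{y_j},\qquad\chi(y_j)=\tfrac12(-1)^j .$$
For this pair, $\chi\rho$ annihilates polynomials of degree less than $n$, and $W_1(p,q)\ge a/2$.

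For finite $D$ we need one estimate. Suppose that $\chi\rho$ is supported in $\{|y|\le b\}$ and annihilates polynomials of degree less than $n$. Then
$$\rho_\sigma(x)|\Gamma(x)|\lesssim2^{-n}\|\chi\|_\infty\,k_\sigma(x)\quad\text{whenever }|x|^2+r^2\ge64b^2.\tag{11}$$
To see this, note that for $|y|\le b$, the map $\zeta\mapsto k_\sigma(x-\zeta y)$ is holomorphic on $|\zeta|\le2$, with modulus comparable to $k_\sigma(x)$. So $k_\sigma(x-y)$ is within $O(2^{-n}k_\sigma(x))$ of a polynomial in $y$ of degree $n-2$. Apply this to both terms of
$$\rho_\sigma\Gamma=k_\sigma*(y\chi\rho)-m_\rho\;k_\sigma*(\chi\rho).$$

Put $r_0=\varepsilon^{2/(D+2)}$.

**Step 3: The lower bound in (a) when $r\ge r_0$.**

Use the binomial pair with $a=r_0/(4n)$, so that $b=r_0/8$. Then (11) holds everywhere, and $\rho_\sigma\gtrsim k_\sigma$. Hence $Q\lesssim4^{-n}r_0^{-2}$, which is small enough for large $C_0$. The risk is at least $r_0/(16n)$.

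**Step 4: The lower bound in (a) when $r<r_0$.**

Here a thin uniform background hides the interaction between atoms. Put $a=1/(8n)$ and $\kappa=r_0^{D-2}/2$.

Let $\varphi:\mathbb R^N\to[0,1]$ be smooth, equal to $1$ on $\{|y|\le a/4\}$ and supported in $\{|y|<a/2\}$. Choose it with first and second derivatives of order $a^{-1}$ and $a^{-2}$. For $0<t\le\frac12$, set
$$\rho=\frac{1-\kappa}{n+1}\sum_j\delta_{y_j}+\kappa\,\mathrm{Unif}(\mathcal B),\qquad\chi=t\,2^{-n}\sum_j(-1)^j\tbinom nj\,\varphi(\cdot-y_j).$$
The measure $\chi\rho$ is an $n$th finite difference of a fixed measure, and it is supported in $\{|y|\le\frac18\}$. Testing against $\sum_j(-1)^j\varphi(\cdot-y_j)$ gives $W_1(p,q)\gtrsim t/n^2$.

For $|x|>1$, use (11) and $\rho_\sigma\gtrsim k_\sigma$. This region contributes $\lesssim t^24^{-n}r^{D-2}\lesssim t^2r_0^D$ to $Q$.

For $|x|\le1$, we have $\rho_\sigma\gtrsim\kappa$ and
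$$\rho_\sigma\Gamma(x)=\int g_x(y)\,k_\sigma(x-y)\,\rho(dy),\qquad g_x(y)=(\chi(y)-\chi(x))(y-m_\rho(x)).$$
An atom within $a/4$ of $x$ contributes zero. The other atoms contribute $\lesssim t\,r^Da^{-N-D}$ in total.

For the background, we claim that for $y\in\mathcal B$,
$$g_x(y)=\nabla g_x(x)(y-x)\,\mathbf 1_{\{|y-x|\le1/2\}}+O(t\,a^{-2}|y-x|^2).$$
This is Taylor's theorem when $|y-x|\le\frac12$, and it follows from $|g_x|\lesssim t$ otherwise. If $|x|\le\frac12$, the linear term integrates to zero by symmetry. If $|x|>\frac12$, it vanishes identically.

Since $D\ge2$, we have $\int_{|z|\le2}|z|^2k_\sigma\lesssim r^2\log(1/r)$ and $r^D\le2\kappa r^2$. Therefore
$$\rho_\sigma|\Gamma|\lesssim t\,n^{N+D}\kappa\,r^2\log(1/r).$$
This region contributes
$$\lesssim t^2n^{2(N+D)}\kappa\,r^2\log^2(1/r)\lesssim t^2n^{2(N+D+1)}r_0^D$$
to $Q$. Choose $t=c\,r_0\,n^{-(N+D+1)}$ with $c$ small. Then $11Q\le r_0^{D+2}=\varepsilon^2$, and the risk is $\gtrsim r_0\,n^{-(N+D+3)}$. This proves (a).

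**Step 5: Part (b).**

Use the binomial pair. For Gaussian noise only the first coordinate matters, so take $N=1$. We show that $Q\le Ce^{-n/16}$ unless $\sigma\in(a/\sqrt n,\,2a\sqrt n)$.

Suppose $\sigma\le a/\sqrt n$. We have $|\Gamma|^2\le\operatorname{Var}(Y\mid X)/4$. Rounding $X$ to the nearest atom estimates $Y$ with error at most $2\sigma|Z|\,\mathbf 1_{\{|Z|\ge\sqrt n/2\}}$. Hence
$$Q\le\mathbb E\big[Z^2\,\mathbf 1_{\{|Z|\ge\sqrt n/2\}}\big]\le Ce^{-n/16}.$$

Suppose $\sigma\ge2a\sqrt n$. Put $b=na/2$ and $u=b^2/\sigma^2\le n/16$. Since $\rho$ is centered, Jensen's inequality gives $\rho_\sigma\ge e^{-u/2}k_\sigma$. For $g=\chi$ and for $g=y\chi/b$,
$$\int\frac{(k_\sigma*(g\rho))^2}{k_\sigma}=\sum_{j\ge n-1}\frac{\big(\int y^jg\,d\rho\big)^2}{\sigma^{2j}\,j!}\le\sum_{j\ge n-1}\frac{u^j}{j!}\le e^{1-n+eu}.$$
Since $|m_\rho|\le b$, we get $Q\le4u\,e^{1-n+(e+1/2)u}\le Ce^{-n/2}$.

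The exceptional intervals for $a=(2n)^{-l}$, $l=1,\dots,k+1$, are disjoint. One of them contains none of the $k$ levels. For that spacing, $11Q\le\varepsilon^2$ at every level, so the risk is at least $a/4\ge\frac14(2n)^{-k-1}$. ∎
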